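# The Observability Radius of Tree Networks with Random Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The observability radius of a network is the size of the smallest change of its weights that hides a mode from the sensors. For independent weights uniform on $[0,1]$, Bianchin, Frasca, Gasparri, and Pasqualetti bounded its expectation by means of cuts, and found that it equals $1/n$ for a line observed at one end and has order $1/n^2$ for a star observed at its center. This paper determines how far the cut bound can be improved on bidirectional trees with self-loops and one sensor. Let $\kappa$ be $n(n+1)/2$ minus the sum of the distances of the $n$ nodes from the sensor. We prove that the expected radius is at least $1/(52\kappa)$ for every tree. We prove a matching upper bound $C_b/\kappa$ when every node other than the sensor has at most $b$ neighbors. In particular, a line observed at its middle node is, up to a constant factor, as fragile as a star.

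## I. Introduction

A network can lose observability in two visible ways. An edge that carries information to the sensor can fail, or two parts of the network can acquire a common mode whose effects cancel at the sensor. The first event can be read from the graph. The second depends on the spectra of large subnetworks and on their sensitivity to the weights, and its cost is much harder to estimate. In this work we estimate both costs for trees with random weights, and we show that one graph parameter accounts for them.

**Related work** The distance to unobservability goes back to [2], [3]. Its network version, in which perturbations must respect the graph, was introduced in [1]. Computing real structured radii is NP-hard in general [4]. For random weights, [1] gives an upper bound based on disjoint cuts and solves two examples, the line and the star. The cut bound equals $1/n$ on every tree with one sensor, so it does not distinguish between them. We know of no earlier determination of the order of the expected radius for other families of bidirectional trees. Exact observability of paths and trees under consensus dynamics is studied in [5], [6]. General volume estimates near algebraic sets [7] give polynomial lower bounds on the distance to unobservability, but they depend only on dimension and degree.

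Our tools come from the theory of random Schrödinger operators. We use spectral averaging [8], [9], Minami's estimate [10], [11], fractional moments [12], and Lloyd's observation that Cauchy disorder can be averaged exactly [13]. The closest work is by Aizenman and Warzel [14]. They prove decay of the resolvent on finite regular trees under an equicontinuity hypothesis, which they verify for Cauchy potentials. Section IV follows their strategy, including the block argument of Lemma IV.2. Since our trees are irregular and our weights are uniform, we replace their hypothesis by extracting a Cauchy component from the law of each branch.

**Contribution** We consider bidirectional trees with self-loops, one sensor $o$, and independent weights uniform on $[0,1]$. Let $\delta$ be the observability radius, and let
$$\kappa=\frac{n(n+1)}2-\sum_v \operatorname{dist}(v,o).$$
First, we show that $\mathbb E[\delta]\ge 1/(52\kappa)$ for every tree. Second, if the nodes other than $o$ have at most $b$ neighbors, we show that $\mathbb E[\delta]\le C_b/\kappa$. On these trees the cut bound therefore overestimates the expected radius by a factor of order $\kappa/n$, and the two rates in [1] are the extreme cases of one formula. Third, we draw consequences for design. A line observed at its $k$-th node has expected radius of order $1/(k(n+1-k))$. On a tree of bounded degree, the least central node is an optimal sensor up to a constant factor.

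**Paper organization** Section II contains the model and an observability test. Section III proves the lower bound. Section IV studies the modes of random trees, and Section V uses these results to prove the upper bound and its consequences. Section VI concludes the paper.

## II. The Observability Radius of a Tree

Let $T$ be a tree with $n\ge2$ nodes and sensor node $o$. A matrix is *compatible* with $T$ if its $(v,w)$ entry vanishes unless $v=w$ or $v,w$ are adjacent. For a real compatible matrix $A=[a_{vw}]$, consider the network
$$x(k+1)=Ax(k),\qquad y(k)=x_o(k).$$
As in [1, Section IV], its observability radius is
$$\delta=\min\{\|\Delta\|_{\rm F}:\ \Delta \text{ real and compatible},\ A+\Delta \text{ has an eigenvector } x\in\mathbb C^n \text{ with } x_o=0\}.$$
We assume (A1) throughout, and (A2) where stated.

- (A1) The $3n-2$ free entries of $A$ are independent and uniform on $[0,1]$.
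- (A2) Every node other than $o$ has at most $b$ neighbors.

Root $T$ at $o$. Let $\bar v$ be the parent of $v$, and let $T_v$ consist of $v$ and its descendants. Two subtrees $T_v\ne T_w$ are *siblings* if $\bar v=\bar w$. Let $I$ be the number of unordered pairs of nodes in which neither is an ancestor of the other. Counting ancestors gives
$$I=\sum_{\text{sibling pairs}}|T_v||T_w|,\qquad \kappa=n+I .$$
The following test is elementary; see [6] for related tests.

**Lemma II.1 (Unobservable trees)** A compatible matrix $A$ is unobservable from $o$ if and only if $a_{\bar vv}=0$ for some $v\ne o$, or its principal submatrices on two sibling subtrees share an eigenvalue.

*Proof:* Let $x$ be an eigenvector with $x_o=0$. Take a deepest node $z$ such that $x$ vanishes on the path from $o$ to $z$, but not on all of $T_z$. If $v$ is a child of $z$ and $x$ does not vanish on $T_v$, then $x_v\neq0$ and $x$ restricts to an eigenvector on $T_v$. Row $z$ reads $\sum_{\bar v=z} a_{zv}x_v=0$. Hence there are two such children, or there is one and it has $a_{zv}=0$.

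Conversely, if $a_{\bar vv}=0$, extend an eigenvector on $T_v$ by zero. If two siblings share an eigenvalue, take a nontrivial combination of their eigenvectors that satisfies the row of their parent, and extend it by zero. ∎

Deleting the lightest edge directed toward the sensor gives the cut bound of [1]:
$$\Pr(\delta>x)\le(1-x)^{n-1}\quad(0\le x\le1),\qquad \mathbb E[\delta]\le 1/n. \tag{1}$$

Put $d_v=a_{vv}$ and $t_{vw}=a_{vw}a_{wv}$. The variables $t_{vw}$ are independent, with density $\log(1/t)$ on $(0,1)$. For a set of nodes $F$, let $S_F$ be the symmetric matrix on $F$ with diagonal entries $d_v$ and entries $\sqrt{t_{vw}}$ on the edges. When the off-diagonal weights are positive, $S_F$ is diagonally similar to the principal submatrix of $A$ on $F$.

## III. A Lower Bound for All Trees

The lower bound counts the pairs of eigenvalues that a small perturbation could bring together.

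**Theorem III.1 (Lower bound on the expected radius)** Under (A1), every tree satisfies
$$\Pr(\delta\le\varepsilon)\le 26\,\kappa\,\varepsilon\quad(\varepsilon>0),\qquad \mathbb E[\delta]\ge\frac1{52\,\kappa}.$$

*Proof:* Except with probability $4n\varepsilon$, all off-diagonal weights exceed $2\varepsilon$. Suppose that they do, and that each entry of $\Delta$ has modulus at most $\varepsilon$. The off-diagonal weights then stay positive, and $\sqrt{t_{vw}}$ changes by at most $\varepsilon k_{vw}$, where
$$k_{vw}=\sqrt{a_{vw}/a_{wv}}+\sqrt{a_{wv}/a_{vw}},\qquad \mathbb E[k_{vw}]=8/3 .$$
For a subtree $F$, let $\Omega_F$ be diagonal with entries $\varepsilon(1+\sum_{w}k_{vw})$, where $w$ runs over the neighbors of $v$ in $F$. Then $\mathbb E[\operatorname{tr}\Omega_F]\le\frac{19}3\varepsilon|F|$. By diagonal dominance, the perturbed symmetric matrix lies between $S_F-\Omega_F$ and $S_F+\Omega_F$. Its $i$-th eigenvalue therefore belongs to
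$$\Lambda_i^F=[\lambda_i(S_F-\Omega_F),\ \lambda_i(S_F+\Omega_F)].$$
These intervals have total length $2\operatorname{tr}\Omega_F$.

Fix the off-diagonal weights and an interval $[x,x']$. Almost surely, the number of intervals $\Lambda_i^F$ that meet $[x,x']$ is the number of negative eigenvalues of $S_F-\Omega_F-x'$ minus that of $S_F+\Omega_F-x$. As a function of one diagonal entry, the number of negative eigenvalues is monotone and varies by at most one. Shifting a uniform entry by $h\ge 0$ thus changes its mean by at most $h$. Shifting the entries one at a time, we see that the expected number of intervals meeting $[x,x']$ is at most $2\operatorname{tr}\Omega_F+|F|(x'-x)$.

Sibling subtrees $F,F'$ have independent weights. Hence the expected number of intersecting pairs $(\Lambda_i^F,\Lambda_j^{F'})$ is at most
$$2|F'|\,\mathbb E[\operatorname{tr}\Omega_F]+2|F|\,\mathbb E[\operatorname{tr}\Omega_{F'}]\le\tfrac{76}3\,\varepsilon|F||F'|.$$
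By Lemma II.1, $\Pr(\delta\le\varepsilon)\le4n\varepsilon+\frac{76}{3}I\varepsilon\le26\kappa\varepsilon$. Integration gives the bound on the mean. ∎

## IV. Localization of the Modes of Random Trees

A small gap between two spectra does not by itself give a small radius. An eigenvalue whose eigenvector is spread over $m$ nodes responds weakly to each weight, and closing the gap can cost $\sqrt m$ times its length. This section shows that, in the middle of the spectrum, most eigenvectors are not spread in this way.

In Sections IV and V we assume (A2). A *forest* is a set of nodes not containing $o$, with its induced edges. The positive constants $c,C$ depend only on $b$ and may change from line to line. We write $J_a=[\frac12-a,\frac12+a]$ and $J=J_{1/4}$, and $|U|$ denotes the Lebesgue measure of $U\subseteq\mathbb R$.

### A. Resolvent identities

For a forest $F$ and $\mu\in J$, the resolvent $G=G^F=(S_F-\mu)^{-1}$ exists almost surely. Schur complements give
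$$r_v:=\frac1{G_{vv}}=d_v-\mu-\sum_{w\sim v}t_{vw}G^{F\setminus v}_{ww}. \tag{2}$$
We write $r_v^F(\mu)$ when needed. Notice that *replacing $d_v$ by $d_v-r_v$ makes $\mu$ an eigenvalue of $S_F$*. If $z'$ is the neighbor of $z$ on the path to $w\neq z$, then
$$G_{zw}=-G_{zz}\sqrt{t_{zz'}}\,G^{F\setminus z}_{z'w}. \tag{3}$$
If $z$ lies on the path from $v$ to $w$, endpoints included, then
$$G_{vw}G_{zz}=G_{vz}G_{zw}. \tag{4}$$

Averaging (2) over $d_v$ gives the first of the following bounds. Applying it to the at most $b$ terms of the sum in (2) gives the second:
$$\Pr(|G_{vv}|>x)\le 2/x,\qquad \Pr(|G_{vv}|<1/x)\le C/x. \tag{5}$$
Both hold for arbitrary fixed values $t_{vw}\in(0,1]$. In particular, $\log|G_{vv}|$ has uniformly exponential tails.

With probability at least $1/2$, all the entries $G_{ww}^{F\setminus v}$ in (2) have modulus at most $4b$. Independently, all the factors $t_{vw}$ are below $1/(32b^2)$ with probability at least $c$. Thus
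$$\Pr\Big(\Big|\sum_{w\sim v}t_{vw}G^{F\setminus v}_{ww}\Big|\le\tfrac18\Big)\ge c. \tag{6}$$

Let $\nu_v(U)=\sum_{\lambda_i\in U}\psi_i(v)^2$, where $\psi_i$ are orthonormal eigenvectors of $S_F$. The atoms of $\nu_v$ are the zeros of $r_v(\cdot)$, with masses $1/|r_v'|$. A change of variables gives the spectral averaging formula [8], [9]:
$$\int_0^1\nu_v(U)\,\mathrm d d_v=|\{\mu\in U:\ d_v-r_v(\mu)\in[0,1]\}|\le|U|. \tag{7}$$
The quantity $d_v-r_v(\mu)$ does not depend on $d_v$. By (6) and (7), there is a constant $c_0\in(0,1]$ such that $\mathbb E[\nu_v(U)]\ge c_0|U|$ for $U\subseteq J$.

### B. Decay of the resolvent

The first estimate says that the typical squared resolvent decays faster than the spheres of the tree grow.

**Lemma IV.1 (Typical decay)** For every forest $F$, $z\in F$, $\mu\in J$, and $k\ge0$,
$$\sum_{v:\ \operatorname{dist}(z,v)=k}\exp\big(2\,\mathbb E\log|G_{zv}|\big)\le Ce^{-ck}.$$

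*Proof:* We may assume that $F$ is connected and, by (5), that $k\ge1$. In this proof, parents, depths, and subtrees $F_y$ refer to the root $z$. Put $g_y=1/G^{F_y}_{yy}$, $t_y=t_{\bar yy}$, and $X_y=t_y/g_y$. By (2) and (3),
$$g_y=d_y-\mu-\sum_{\bar w=y}X_w,\qquad G_{zy}^2=g_z^{-2}\prod_{w\in(z,y]}t_wg_w^{-2}, \tag{8}$$
where $(z,y]$ is the path from $z$ to $y$ without $z$.

*(1–Extracting a Cauchy component)* The variables $X_v$ at depth $k$ are independent of each other and of the weights among the nodes of smaller depth. By (6), $g_v$ has density at least $c$ on $[-\frac18,\frac18]$. The independent variable $t_v$ has density at least one on $(0,1/e]$. The density of $X_v$ at $x$ is therefore at least
$$c\min\{1/8,\,1/(e|x|)\}^2\ge\frac{p}{\pi(1+x^2)}$$
for a constant $p\in(0,1)$. We can thus generate these variables as follows. *Mark* each node of depth $k$ independently with probability $p$. Draw $X_v$ from the standard Cauchy law if $v$ is marked, and from the remaining law otherwise.

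Let $\mathcal F$ be generated by the weights among nodes of depth less than $k$, the marks, and the unmarked $X_v$. Set $\hat X_v=\mathrm i$ at marked nodes and $\hat X_v=X_v$ at unmarked ones. At smaller depths, define $\hat g_y$ and $\hat X_y=t_y/\hat g_y$ by the recursion (8).

Cauchy laws, including point masses, are preserved by independent sums and by $x\mapsto t/x$. Hence, given $\mathcal F$, the variable $g_y$ is Cauchy with location $\operatorname{Re}\hat g_y$ and scale $|\operatorname{Im}\hat g_y|$. Consequently,
$$\mathbb E[\log|g_y|\mid\mathcal F]=\log|\hat g_y|.$$

*(2–A conservation law)* For $v$ at depth $k$, let
$$\Phi_v=\log\big(G_{z\bar v}^2/|G_{zz}|\big),\qquad\hat\Phi_v=\mathbb E[\Phi_v\mid\mathcal F].$$
Iterating the identity $\operatorname{Im}(1/\hat g_y)=|\hat g_y|^{-2}\sum_{\bar w=y}\operatorname{Im}\hat X_w$, we obtain
$$\sum_{v\text{ marked}}e^{\hat\Phi_v}=|\hat g_z|\operatorname{Im}(1/\hat g_z)\le1.$$
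Let $\mathbb E_v$ denote expectation given that $v$ is marked. Then
$$\sum_v\mathbb E_v\big[e^{\hat\Phi_v}\big]\le1/p. \tag{9}$$

A standard Cauchy variable satisfies the first tail bound in (5). So (5) remains valid under $\mathbb E_v$ at nodes of depth less than $k$, for any fixed values of the $t$'s among these nodes. By (3), the ratio $G_{z\bar v}/G_{\bar v\bar v}$ does not depend on $X_v$. Together with (8), these facts give
$$\mathbb E_v[\Phi_v]\ge2\,\mathbb E\log|G_{zv}|-C. \tag{10}$$

*(3–Gaining an exponential factor)* Let $w\in(z,\bar v]$. By (3) and (4),
$$\Phi_v=\log t_w+2\log|G_{ww}|-\log|G_{zz}|+(\text{a term not depending on }t_w).$$
Hence the conditional mean of $\Phi_v$ given $t_w=t$ differs from $\log t$ by a constant and an error of modulus at most some $C_1=C_1(b)$. This remains true if the laws of the other $t$'s on the path are multiplied by bounded densities.

Put $\tau=e^{-2C_1-3}$, $\beta=\Pr(t_w\le\tau)$, and $f(t)=1+\frac12(\beta-\mathbf 1_{t\le\tau})$. Since $\mathbb E\log t_w=-2$, multiplying the law of $t_w$ by $f$ increases the mean of $\Phi_v$ by at least
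$$\tfrac\beta2\,(-2-\log\tau-2C_1)=\beta/2.$$
Moreover, $\mathbb E[f\log f]\le\mathbb E[(f-1)^2]\le\beta/4$. Apply this change to the $k-1$ edges of the path, one at a time. The density $h=\prod_wf(t_w)$ is $\mathcal F$-measurable, so Jensen's inequality gives
$$\log\mathbb E_v\big[e^{\hat\Phi_v}\big]\ge\mathbb E_v[h\Phi_v]-\mathbb E_v[h\log h]\ge\mathbb E_v[\Phi_v]+(k-1)\beta/4.$$
The statement follows from (9) and (10). ∎

**Lemma IV.2 (Decay of a fractional moment)** There is $s\in(0,\frac12]$, depending only on $b$, such that $\gamma_{zv}=(\mathbb E|G_{zv}|^s)^{2/s}$ satisfies
$$\sum_{v:\ \operatorname{dist}(z,v)=k}\gamma_{zv}\le Ce^{-ck}$$
for every forest, $z\in F$, $\mu\in J$, and $k\ge0$.

*Proof:* Fix an integer $\ell\ge2$. On the path from $z$ to $v$, call *separators* the nodes whose distance from $z$ is a positive multiple of $\ell$ smaller than $k$. Their number is $N\le k/\ell$. Removing them splits the path into $N+1$ segments of at most $\ell$ nodes, which lie in different components of the remaining forest.

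Let $Y_j$ be the modulus of the resolvent entry of that forest between the ends of segment $j$. The $Y_j$ are independent. By (3) and (4),
$$|G_{zv}|=\prod_{j=0}^NY_j\ \prod_{j=1}^N\sqrt{t_jt_j'}\,|\Gamma_j|.$$
Here $t_j,t_j'$ belong to the path edges at the $j$-th separator, and $\Gamma_j$ is the diagonal resolvent entry at that separator after the earlier ones are removed.

Integrate over the self-loops of the separators in order. By (2), each integration contributes at most $2^s/(1-s)\le e^{3s}$, so that
$$\mathbb E|G_{zv}|^s\le e^{3sN}\prod_j\mathbb E[Y_j^s].$$
By (5), we also have $\sum_j\mathbb E\log Y_j\le\mathbb E\log|G_{zv}|+CN$.

By (8), $\log Y_j$ is a sum of at most $2\ell$ variables with uniformly exponential tails. Its subexponential norm is thus at most $C\ell$, and
$$\log\mathbb E[Y_j^s]\le s\,\mathbb E\log Y_j+Cs^2\ell^2\qquad(s\le c/\ell).$$
For large $\ell$ we may take $s=\ell^{-2}$. This gives
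$$\log\gamma_{zv}\le2\,\mathbb E\log|G_{zv}|+C(k/\ell+1),$$
with $C$ independent of $\ell$. Choose $\ell$ so that $C/\ell$ is less than half the rate in Lemma IV.1. ∎

### C. Sensitivity and spacing of the eigenvalues

Fix $\theta=s/8$. The next result says that an eigenvalue close to $\mu$ can usually be moved to $\mu$ by a comparable change of one self-loop.

**Lemma IV.3 (Moving an eigenvalue with one weight)** For every forest $F$, $\mu\in J$, $\varepsilon>0$, and $L\ge1$,
$$\sum_{v\in F}\mathbb E\big[\nu_v([\mu-\varepsilon,\mu+\varepsilon])\,\mathbf 1_{|r_v(\mu)|>L\varepsilon}\big]\le C\varepsilon|F|L^{-\theta}.$$

*Proof:* Let $D_v=\sum_wG_{vw}^2/G_{vv}^2$, which does not depend on $d_v$ by (3). We have
$$\nu_v([\mu-\varepsilon,\mu+\varepsilon])\le\varepsilon^2\sum_wG_{vw}^2=\varepsilon^2D_v/r_v^2.$$
Integrating over $d_v$, and also using (7), we bound the $v$-th term by $2\varepsilon\,\mathbb E\min\{1,D_v/L\}$. It therefore suffices to prove
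$$\sum_{v\in F}\mathbb E[D_v^\theta]\le C|F|. \tag{11}$$

In each component of $F$, remove a centroid, that is, a node that leaves parts of at most half the size. Repeat in each part. Call *cells* all the connected sets that arise, and let $z_Q$ be the centroid of the cell $Q$. The cells containing a given node have sizes that at least double from one to the next.

If $Q$ is the smallest cell containing $v$ and $w$, then $z_Q$ lies on the path between them. Writing $z=z_Q$, we obtain from (4)
$$D_v\le\sum_{Q\ni v}G_{vz}^2\,R_Q\,(1+G_{zz}^{-2})\,G_{vv}^{-2},\qquad R_Q=\sum_{w\in Q}\frac{G_{zw}^2}{1+G_{zz}^2}.$$
As a function of $d_w$, the entry $G_{zz}$ is a Möbius map with derivative $-G_{zw}^2$. Each term of $R_Q$ is thus the absolute derivative of $\arctan G_{zz}$, and $\mathbb E[R_Q]\le\pi|Q|$. Hölder's inequality with four equal exponents and (5) give
$$\mathbb E[D_v^\theta]\le C\sum_{Q\ni v}(\gamma_{z_Qv}|Q|)^\theta.$$

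Fix $Q$ and put $k_0=\log|Q|/(2\log(b+1))$. At most $|Q|^{1/2}$ nodes lie within distance $k_0$ of $z_Q$. Apply Hölder's inequality and Lemma IV.2 separately to these nodes and to the others:
$$\sum_{v\in Q}(\gamma_{z_Qv}|Q|)^\theta\le C|Q|^{(1+\theta)/2}+C|Q|e^{-c\theta k_0}\le C|Q|^{1-c}.$$
Finally, $\sum_Q|Q|^{1-c}=\sum_v\sum_{Q\ni v}|Q|^{-c}\le C|F|$, which proves (11). ∎

**Lemma IV.4 (Absence of long gaps)** For every forest $F$ and interval $U\subseteq J$, the probability that $S_F$ has no eigenvalue in $U$ is at most $Ce^{-c|F||U|}$.

*Proof:* Put $K=|F||U|$ and $m=4/(c_0|U|)$. Root each component, and repeatedly remove a deepest node whose remaining subtree has more than $m$ nodes. This removes at most $|F|/m=c_0K/4$ nodes. It leaves components $F_i$ of size at most $m$, which together contain at least $|F|/2$ nodes.

Let $N_i$ count the eigenvalues of $S_{F_i}$ in $U$, and let $N=\sum_iN_i$. The $N_i$ are independent, and $\mathbb E[N]\ge c_0K/2$. Let $N_i^v$ be the count after $v$ is removed from $F_i$. As in [11], interlacing gives
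$$N_i(N_i-1)\le\sum_{v\in F_i}\nu_v(U)N_i^v.$$
By (7), the mean of the right side is at most $(|F_i||U|)^2$. Hence $\sum_i\mathbb E[N_i^2]\le CK$.

If $S_F$ has no eigenvalue in $U$, interlacing gives $N\le c_0K/4\le\mathbb E[N]/2$. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, shows that this has probability at most
$$\exp\Big(-\frac{\mathbb E[N]^2}{8\sum_i\mathbb E[N_i^2]}\Big)\le e^{-cK}.\qquad∎$$

## V. A Matching Upper Bound for Trees of Bounded Degree

### A. Creating a common eigenvalue

Consider finitely many pairs $(B_i,H_i)$ of nonempty forests. The $B_i$ are pairwise disjoint and $B_i\cap H_i=\emptyset$, but $H_i$ may contain other sets $B_j$. Put
$$m_i=|H_i|,\qquad W=\sum_i|B_i|m_i,$$
$$\rho=\min\{|r_v^{B_i}(\mu)|:\ v\in B_i,\ \mu\in J\cap\operatorname{spec}S_{H_i},\ i\text{ arbitrary}\},$$
with $\min\emptyset=\infty$. Changing one self-loop by $\rho$ gives some pair a common eigenvalue. Let $\mathcal G$ be generated by the variables $d_v,t_{vw}$ that appear in none of the matrices $S_{B_i}$.

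**Lemma V.1 (Cost of a collision)** There is $\alpha\ge1$, depending only on $b$, with the following property. If $K\ge1$, and all the numbers $m_i$ and $W/m_i$ are at least $16K^\alpha$, then
$$\Pr(\rho>K^\alpha/W\mid\mathcal G)\le C/K+\Gamma,$$
where $\Gamma\ge0$ is $\mathcal G$-measurable and $\mathbb E[\Gamma]\le Ce^{-cK}$.

*Proof:* Set
$$L=K^{2/\theta},\qquad x=K^2L,\qquad L'=(xK)^{1/\theta},\qquad\varepsilon_i=K/m_i,$$
and define $\alpha$ so that $K^\alpha=xL'$. The hypotheses give $L\varepsilon_i\le\frac1{16}$ and $x/W\le\frac1{16}$. Probabilities and expectations are conditional on $\mathcal G$, except in the bound on $\mathbb E[\Gamma]$. Under this conditioning, $S_{B_i}$ keeps its law and is independent of $S_{H_i}$.

*(1–Many nodes can cause a collision)* Call $v\in B_i$ *calm* if $d_v\in J_{1/16}$ and the sum of the $t_{vw}$ over its neighbors in $B_i$ is at most $2^{-9}$. This sum is the variance of $\nu_v$, and $d_v$ is its mean. A calm node therefore has $\nu_v(J_{1/8})\ge1/2$. Call a calm node *useful* if $|r_v(\mu)|\le L\varepsilon_i$ for some $\mu\in J_{3/16}\cap\operatorname{spec}S_{H_i}$.

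Let $Z_0$ and $Z$ count the calm and the useful nodes, respectively, where a node of $B_i$ has weight $m_i$. Each node is calm with probability at least $c$, and these events are independent for nonadjacent nodes. Thus
$$\mathbb E[Z_0]\ge cW,\qquad\operatorname{Var}(Z_0)\le CW\max_im_i\le CW^2/K.$$

Let $U_i$ be the set of points of $J_{1/8}$ at distance more than $\varepsilon_i$ from $\operatorname{spec}S_{H_i}$. If $v\in B_i$ is calm but not useful, then
$$\tfrac12\le\nu_v(U_i)+\sum_{\mu\in J\cap\operatorname{spec}S_{H_i}}\nu_v([\mu-\varepsilon_i,\mu+\varepsilon_i])\,\mathbf 1_{|r_v(\mu)|>L\varepsilon_i}.$$
By (7) and Lemma IV.3,
$$\mathbb E[Z_0-Z]\le2\sum_i|B_i|m_i\,\mathbb E|U_i|+CWKL^{-\theta}.$$
The last term equals $CW/K$. By the inequalities of Chebyshev and Markov,
$$\Pr(Z<cW)\le C/K+\Gamma,\qquad\Gamma=\frac CW\sum_i|B_i|m_i\,\mathbb E|U_i|. \tag{12}$$
Lemma IV.4 shows that the unconditional mean of $\Gamma$ is at most $Ce^{-cK}$.

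*(2–Two eigenvalues are close)* Define
$$\varphi=\min\{|\lambda-\mu|+\operatorname{dist}(\mu,J_{3/16}):\ \lambda\in\operatorname{spec}S_{B_i},\ \mu\in\operatorname{spec}S_{H_i},\ i\text{ arbitrary}\}.$$
By Weyl's inequality, $\varphi$ is $3$-Lipschitz in the self-loops for the maximum norm. Hence $\sum_v|\partial\varphi/\partial d_v|\le3$ almost everywhere.

If $v\in B_i$ is useful, then $\varphi$ vanishes after $d_v$ is moved by at most $L\varepsilon_i$ inside $[0,1]$. So $\varphi\,\mathbf 1_{v\text{ useful}}$ is at most the integral of $|\partial\varphi/\partial d_v|$ over $[d_v-L\varepsilon_i,d_v+L\varepsilon_i]\cap[0,1]$. Averaging over $d_v$ gives
$$\mathbb E[\varphi\,\mathbf 1_{v\text{ useful}}]\le2L\varepsilon_i\,\mathbb E|\partial\varphi/\partial d_v|.$$
Multiply by $m_i$ and sum over the nodes to obtain $\mathbb E[\varphi Z]\le6LK$. With (12), this yields
$$\Pr(\varphi>x/W)\le C/K+\Gamma.$$

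*(3–The gap can be closed cheaply)* Put $\varepsilon=x/W$. If $\varphi\le\varepsilon$, then some $\mu\in J\cap\operatorname{spec}S_{H_i}$ lies within $\varepsilon$ of an eigenvalue of $S_{B_i}$. Consequently, $\sum_{v\in B_i}\nu_v([\mu-\varepsilon,\mu+\varepsilon])\ge1$. If also $\rho>L'\varepsilon$, then $|r_v(\mu)|>L'\varepsilon$ for every $v\in B_i$. Summing Lemma IV.3 over $i$ and $\mu$, we get
$$\Pr(\varphi\le\varepsilon,\ \rho>L'\varepsilon)\le C\varepsilon W(L')^{-\theta}=C/K.$$
Since $L'\varepsilon=K^\alpha/W$, the statement follows. ∎

### B. The expected radius

The tail in Lemma V.1 is too heavy to control a mean. We therefore look for several separate opportunities to create a collision. They come either from different side branches or from distant pieces of a long path.

**Theorem V.2 (Expected radius of trees of bounded degree)** Under (A1) and (A2), there is a constant $C_b$, depending only on $b$, such that
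$$\frac1{52\,\kappa}\le\mathbb E[\delta]\le\frac{C_b}{\kappa}.$$

*Proof:* The lower bound is Theorem III.1. Put $M=I/n$. If $M$ is below a constant depending on $b$, the upper bound follows from (1). Assume then that $M$ is large. We will prove that
$$\Pr(\delta>CK^\alpha/I)\le CK^{-8\alpha}\qquad\text{for }1\le K^\alpha\le M^{1/4}. \tag{13}$$

This suffices. Indeed, integrate $\Pr(\delta>x)$ over three ranges of $x$.

- For $x\le CM^{1/4}/I$, the bound (13) gives a contribution of at most $C/I$.
- From there up to $M/n$, the probability is at most $CM^{-2}$, which contributes at most $C/(Mn)=C/I$.
- Beyond $M/n$, the bound (1) gives a contribution of at most $e^{-M}/n\le1/I$.

Since $\kappa\le2I$, the theorem follows.

Let $q=\lceil8\alpha\rceil$. We use the following observation. Suppose that events $E_1,\dots,E_q$ satisfy $\Pr(E_g\mid\mathcal G_g)\le C/K+\Gamma_g$, where $\Gamma_g\ge0$ has mean at most $Ce^{-cK}$, and that $E_{g+1},\dots,E_q$ are $\mathcal G_g$-measurable. Successive conditioning then gives
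$$\Pr(E_1\cap\dots\cap E_q)\le CK^{-q}. \tag{14}$$

Starting at $o$, repeatedly move to a child with a largest subtree, and call the resulting path the *spine*. List the subtrees hanging from the spine as $B_1,B_2,\dots$, from top to bottom, and by nondecreasing size at each spine node. Let $H_i$ consist of the $B_j$ with $j>i$ and of the spine nodes below the parent of $B_i$. Then $H_i$ is a union of siblings of $B_i$, and $|H_i|\ge|B_i|$.

Put $\sigma_i=\sum_{j\ge i}|B_j||H_j|$, with the empty sum equal to zero. The number $\sigma_1$ counts the pairs in $I$ that do not lie inside a single $B_i$. Therefore
$$\sigma_1\le I\le\tfrac32\sigma_1,\qquad\sigma_i\le\tfrac12(|B_i|+|H_i|)^2\le2|H_i|^2.$$
There are two cases.

*Case 1: $\sigma_{i+1}\ge\sigma_i/17$ whenever $\sigma_i>34^{-q}\sigma_1$.* For $g=1,\dots,q$, group the indices with
$$34^{-g}\sigma_1<\sigma_i\le34^{1-g}\sigma_1.$$
The first index with $\sigma_i\le34^{1-g}\sigma_1$ has $\sigma_i\ge2\cdot34^{-g}\sigma_1$. Hence the sum $W_g$ of $|B_i||H_i|$ over group $g$ is at least $34^{-g}\sigma_1\ge cI$. Within each group,
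$$|H_i|\ge c\sqrt I\ge cM,\qquad W_g/|H_i|\ge cM.$$
As $M$ is large and $K^\alpha\le M^{1/4}$, Lemma V.1 applies to each group.

Let $\rho_g$ and $\mathcal G_g$ be the corresponding objects, and let $E_g=\{\rho_g>K^\alpha/W_g\}$. Later groups involve no node of the sets $B_i$ of group $g$, so (14) applies. Lemma II.1 gives $\delta\le\rho_g$ for every $g$, which proves (13).

*Case 2: some $i$ has $\sigma_i>34^{-q}\sigma_1$ and $\sigma_{i+1}<\sigma_i/17$.* Write $B=B_i$, $H=H_i$, and $R=|H|$. Then
$$|B|R\ge cI,\qquad R\ge|B|\ge cM,\qquad\sigma_{i+1}\le R^2/16.$$
For every $j$ we have $|H_j|\ge\frac12\sum_{k\ge j}|B_k|$, and hence $\sigma_{i+1}\ge\frac14(\sum_{j>i}|B_j|)^2$. It follows that at least $R/2$ nodes of $H$ lie on the spine.

In the component of $H$ containing these nodes, assign each node to its nearest spine node. Divide this part of the spine into $2q+1$ nearly equal stretches. Each odd-numbered stretch contains at least $c\sqrt R$ disjoint windows of $2\lceil\sqrt R\,\rceil$ consecutive spine nodes. Choose one to which at most $C\sqrt R$ nodes are assigned, and cut its middle edge.

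Let $P_1,\dots,P_q$ be the pieces between consecutive cuts, and let $X$ be the set of nodes assigned to the chosen windows. Then $|P_g|\ge cR$ and $|X|\le C\sqrt R$. Every node of $P_g\setminus X$ is at distance at least $\sqrt R$ from the two cut edges of $P_g$.

Apply Lemma V.1 to the single pair $(P_g,B)$, for which $W_g=|P_g||B|\ge cI$. Let $E_g$ be the event that no $v\in P_g\setminus X$ and $\mu\in J\cap\operatorname{spec}S_B$ satisfy $|r_v^{P_g}(\mu)|\le K^\alpha/W_g$. By (2), the conditional probability that some $v\in P_g\cap X$ satisfies this inequality for some such $\mu$ is at most
$$2|X||B|K^\alpha/W_g\le CK^\alpha R^{-1/2}\le C/K.$$
Thus $\Pr(E_g\mid\mathcal G_g)\le C/K+\Gamma_g$. The pieces are disjoint, so (14) applies again.

It remains to pass from a piece $P=P_g$ to $H$. For $v\in P\setminus X$ and $\mu\in J$, the resolvent identity gives
$$|r_v^H-r_v^P|\le\sum_{(y,y')}\frac{|G^P_{vy}|\,|G^H_{y'v}|}{|G^P_{vv}|\,|G^H_{vv}|},$$
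where the sum runs over the two cut edges, with $y\in P$. By Hölder's inequality, (5), and Lemma IV.2,
$$\mathbb E|r_v^H-r_v^P|^{s/4}\le Ce^{-c\sqrt R}.$$
There are at most $R^2$ relevant pairs $(v,\mu)$, and $S_B$ is independent of $S_H$. So all these differences are at most $R^{-2}\le C/I$, except with probability
$$CR^{2+s/2}e^{-c\sqrt R}\le CR^{-2}\le CK^{-8\alpha}.$$

Outside this exceptional event and $E_1\cap\dots\cap E_q$, some $v\in H$ and $\mu\in\operatorname{spec}S_B$ satisfy $|r_v^H(\mu)|\le CK^\alpha/I$. Changing $d_v$ by $-r_v^H(\mu)$ makes $\mu$ an eigenvalue of a sibling of $B$. Lemma II.1 now gives (13). ∎

**Remark 1 (Other cost functions)** The proof of Theorem III.1 uses only a bound on each entry of $\Delta$. The upper bound in Theorem V.2 uses only perturbations with one nonzero entry. Both theorems therefore hold, with the same constants, if the Frobenius norm is replaced by the spectral norm or by any entrywise $\ell^p$ norm with $1\le p\le\infty$. □

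### C. Lines, stars, and sensor placement

A line observed at one end has $\kappa=n$. A star observed at its center satisfies (A2) and has $\kappa=n+\binom{n-1}2$. Theorem V.2 thus recovers the orders of both examples in [1]. It also shows that their difference depends as much on the sensor as on the graph.

**Corollary V.3 (Line with an interior sensor)** Under (A1), a line with $n$ nodes observed at its $k$-th node satisfies
$$\frac{1}{52\,k(n+1-k)}\le\mathbb E[\delta]\le\frac{C_2}{k(n+1-k)}.$$

*Proof:* The sensor has sibling subtrees of sizes $k-1$ and $n-k$ below it. Hence $\kappa=n+(k-1)(n-k)=k(n+1-k)$. ∎

Taking $k=\lceil n^a\rceil$ with $0\le a<1$ gives the rate $n^{-1-a}$, and the middle node gives $n^{-2}$. Every exponent between those of [1] is therefore attained by a line.

**Corollary V.4 (Sensor placement)** Assume (A1), and let all nodes of $T$ have at most $b$ neighbors.

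(i) A node that maximizes the sum of its distances to the other nodes gives an expected radius within a factor $52C_b$ of the best sensor location.

(ii) If $T$ has diameter at most $(1-\eta)n$, with $\eta>0$, then every sensor location gives
$$\frac1{52\,n^2}\le\mathbb E[\delta]\le\frac{2C_b}{\eta^2n^2}.$$

*Proof:* The node in (i) minimizes $\kappa$. For (ii), let $h$ be the largest distance from $o$. Each distance $1,\dots,h$ occurs, so $\sum_v\operatorname{dist}(v,o)\le nh-h(h+1)/2$. Hence $(n-h)^2/2\le\kappa\le n^2$, and Theorem V.2 applies. ∎

## VI. Conclusion

For bidirectional trees with self-loops, independent uniform weights, and one sensor, we have bounded the expected observability radius from below by $1/(52\kappa)$. This bound has the correct order when the degrees away from the sensor are bounded. In that class, the cut bound of [1] has the correct order exactly when $I=O(n)$, that is, when the average node has a bounded number of nodes that are neither its ancestors nor its descendants. Otherwise, collisions between the spectra of sibling subtrees determine the order of the radius. We have not optimized $C_b$, and we do not know whether it can be chosen independently of $b$. Networks with cycles or with several sensors are not covered by these results.
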